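# Robust Fidelity Certifies Sufficiency up to Classifier Repair under Bounded Edge Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A subgraph explanation of a Graph Neural Network (GNN) is often scored by deleting a random fraction of the other edges and checking whether the prediction changes. We prove a local-to-global theorem for this test, valid for every hard-label classifier and every explainer that outputs at most $s$ edges. Fix a deletion rate in $(0,1)$, and suppose the edges are independent apart from an independently planted motif of at most $s$ edges. If the prediction changes with probability $\kappa$, then on all but a $(2s)^{O(s)}\kappa^{\Omega(1)}$ fraction of inputs, a single repaired classifier returns the original prediction on *every* subgraph between the explanation and the input. The bound does not depend on the size of the graph. When it is small, the explanation is an almost sufficient statistic for the prediction.

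For an arbitrary graph distribution with total correlation at most $L$, a suitable deletion rate distinguishes exactly sufficient explanations from those that are far from repairable, using $(2s+L)^{O(s)}$ queries. For large $s$, every audit that only deletes non-explanation edges needs $(2+L/s)^{\Omega(s)}$ queries and examples. The exponents match up to a constant when $L\ge s^2$, and up to a factor $O(\log s)$ in general.

## 1 Introduction

The prediction of a GNN is usually explained by a small subgraph of its input (Ying et al., 2019). Ground truth is seldom available, so the subgraph is judged by fidelity: one removes other edges and observes the model. Removal can produce graphs that are Out Of Distribution (OOD), on which the model's answers may be meaningless.

Zheng et al. (2024) put this problem on an information theoretic footing. They ask that an explanation be an almost sufficient statistic, and they seek a measurable surrogate for that property. Their robust fidelity deletes only a random fraction of the non-explanation edges. They analyze it when labels are generated by motifs and the explainer returns either the true motif or nothing. An evaluation measure is needed most when neither fact is known, which leaves a basic question:

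*What does a good robust fidelity score prove about an arbitrary classifier and an arbitrary explainer?*

There are three reasons to fear that it proves little. First, the test visits subgraphs of essentially one density, and a classifier need not be monotone. Second, the explainer chooses its output after seeing the input, from a number of candidates that grows with the graph. Third, the choice may itself encode the label. Azzolin et al. (2026) exhibit models whose explanations do this and escape detection by robust fidelity. They propose testing *all* subgraphs between the explanation and the input. There are exponentially many of these, and a single OOD error causes rejection.

We show that the random test, passed with high enough probability, implies the exhaustive test for a repaired classifier. The probability needed depends on the explanation size $s$ and on the dependence $L$ among the edges. The size of the graph plays no further role. Our contributions are the following.

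- For independent edges with an independently planted motif of size at most $s$, one repaired classifier makes all explanations with failure probability at most $(2s)^{-Cs}$ exactly sufficient, outside a small set of inputs (Theorem 1). Here $C$ depends only on the deletion rate.
- We deduce that robust fidelity is sound for every distribution, with explicit dependence on $s$ and $L$ (Theorem 2). This remains true if the evaluating model was retrained with knowledge of the explainer.
- For large $s$, the optimal cost of a deletion audit lies between $(2+L/s)^{\Omega(s)}$ and $(2s+L)^{O(s)}$. Robust fidelity at a suitable rate attains the upper bound (Theorem 3).

## 2 Preliminaries

**Random Graphs:** Fix the vertices, their features, and a finite set $\mathcal E$ of possible edges. A graph is a subset of $\mathcal E$. If the features are random, all statements apply conditionally on them. A *product measure* includes each edge $e$ independently with its own probability $p_e\in[0,1]$. The graph $E_\alpha(G)$ retains each edge of $G$ independently with probability $\alpha$. We write $[S,G]=\{H:S\subseteq H\subseteq G\}$. Information is measured in nats.

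**Classifiers and Explanation Functions:** A classifier is any map $f:2^{\mathcal E}\to\mathcal Y$, where $2\le|\mathcal Y|<\infty$, and $\widehat Y=f(G)$. An explanation function of size $s\geq1$ is any map $\Psi$ with $\Psi(G)\subseteq G$ and $|\Psi(G)|\le s$.

**Definition 1 (Edge Dependence).** A random graph $G$ has *dependence at most $L$* if it can be written as $G=B\cup M$, where $|M|\le s$ and
$$D_{KL}(P_{B,M}\,\|\,\mu\times P_M)\le L$$
for some product measure $\mu$.

An inhomogeneous Erdős–Rényi graph with an independently planted random motif of at most $s$ edges has dependence zero. Taking $M=\emptyset$ shows that every distribution has dependence at most its *total correlation* $\sum_e H(\mathbf 1_{e\in G})-H(G)$. The total correlation is the least divergence from $P_G$ to a product measure.

### 2.1 Measures for Quantifying Sufficiency

**Definition 2 (Flip Rate).** For a classifier $g$, called the *evaluator*, let
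$$\kappa_\alpha(f,\Psi;g)=P\big(g(\Psi(G)\cup E_\alpha(G))\ne f(G)\big).$$

For binary labels and $g=f$, this is the accuracy-based form of $Fid_{\alpha,-}$ in Zheng et al. (2024), who use $\alpha=0.9$. Allowing $g\ne f$ covers evaluation with a retrained or fine-tuned model (Hooker et al., 2019; Zheng et al., 2025).

Call $\Psi$ *exactly sufficient* if $f$ is almost surely constant on $[\Psi(G),G]$. Changing $f$ at one atypical subgraph of each input can destroy this property without noticeably changing the flip rate. We therefore allow the classifier to be repaired.

**Definition 3 (Sufficiency Defect).**
$$\tau(f,\Psi)=\min_{\tilde f}\ P\big(\tilde f(H)\ne f(G)\text{ for some }H\in[\Psi(G),G]\big),$$
where the minimum is over all classifiers $\tilde f$.

The same $\tilde f$ must serve all inputs, and it is not told which edges form the explanation. The explanations themselves are left unchanged. Since $G\in[\Psi(G),G]$, an optimal repair agrees with $f$ on the data with probability at least $1-\tau$.

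**Proposition 1 (Properties of the Defect).** *Write $\tau=\tau(f,\Psi)$, and let $h_b$ be the binary entropy.*

1. *For every classifier $f'$, $|\tau(f',\Psi)-\tau|\le P(f'(G)\ne f(G))$.*
2. *If $\tau\le1/2$, then $I(\widehat Y;G\mid\Psi(G))\le h_b(\tau)+\tau\ln(|\mathcal Y|-1)$.*
3. *For every $\alpha\in[0,1]$, $\min_g\kappa_\alpha(f,\Psi;g)\le\tau$.*
4. *If a fixed graph $A$ satisfies $\Psi(G)\subseteq A\subseteq G$ almost surely, then $\tau=1-\max_yP(\widehat Y=y)$.*

By Part 1, the defect is insensitive to OOD behavior. The mutual information in Part 2 equals the one used by Zheng et al. (2024) whenever their Condition 1 holds. By Part 4, encoding the label in edges common to all inputs earns no credit. Appendix A.1 gives the proof.

## 3 Fidelity Measures as Certificates

### 3.1 Random Deletions vs. All Deletions

Our main result concerns individual explanations and holds for all explainers simultaneously.

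**Theorem 1 (From Random Deletions to All Deletions).** *For every $\alpha\in(0,1)$ there are constants $0<c\le1\le C$ with the following property. Let $\mu$ be a product measure, $g$ a classifier, $s\ge1$, and $0<\eta\le(2s)^{-Cs}$. Then there are a classifier $\tilde f$ and a family $\mathcal X$ of graphs such that:*

1. *For every $M\subseteq\mathcal E$ with $|M|\le s$, we have $P_{B\sim\mu}(B\cup M\in\mathcal X)\le\eta^c$.*
2. *For every $G\notin\mathcal X$, every $S\subseteq G$ with $|S|\le s$, and every $y\in\mathcal Y$,*
$$P\big(g(S\cup E_\alpha(G))\ne y\big)\le\eta\quad\Longrightarrow\quad \tilde f(H)=y\ \text{ for all }H\in[S,G].$$

The constants do not depend on $|\mathcal E|$, $|\mathcal Y|$, or the edge probabilities.

The proof, in Appendix A.3, assigns labels to small subgraphs. A subgraph is *certified* for $y$ if it passes a deletion test for $y$ when planted in a non-negligible fraction of fresh random backgrounds. Reverse hypercontractivity shows that no subgraph is certified for two labels.

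The main step shows that, for a typical input, *every* small subgraph that passes the test in that input is certified. A union bound would depend on the graph size. Instead, we split the deletion into two stages and use sunflowers to find a short list of cores after the first stage. Global hypercontractivity then rules out uncertified subgraphs above these cores. The length of the list is only polylogarithmic in the inverse error tolerance, which allows the two hypercontractive estimates to be combined.

### 3.2 Soundness of Robust Fidelity

**Theorem 2 (Soundness for Arbitrary Classifiers and Explainers).** *Let $\Psi$ have size $s$ and let $G$ have dependence at most $L$. Suppose that $\kappa_\alpha(f,\Psi;g)\le\kappa$ for some evaluator $g$, where $\alpha,\kappa\in(0,1)$. Below, $c_\alpha,C_\alpha>0$ depend only on $\alpha$, and $C_0$ is an absolute constant.*

1. *If $L=0$, then $\tau(f,\Psi)\le(2s)^{C_\alpha s}\kappa^{c_\alpha}$.*
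2. *For every $L$,*
$$\tau(f,\Psi)\le C_\alpha\,\frac{s\ln(2s)+L}{\ln(1/\kappa)}.$$
3. *Let $\epsilon\in(0,1)$, $q=2\lceil(L+1)/\epsilon\rceil$, and $\alpha=1/(8q^2)$. Then*
$$\kappa\le\Big(\frac{\epsilon}{2s+L}\Big)^{C_0s}\quad\Longrightarrow\quad\tau(f,\Psi)\le\epsilon.$$

The proof is in Appendix A.4. Write $\kappa^*_\alpha=\min_g\kappa_\alpha(f,\Psi;g)$. For $L=0$, Part 1 and Proposition 1 give
$$\kappa^*_{\alpha'}\ \le\ \tau\ \le\ (2s)^{C_\alpha s}(\kappa^*_\alpha)^{c_\alpha}\qquad\text{for every }\alpha'\in[0,1].$$
Thus, with the best evaluator, deleting ten percent of the non-explanation edges controls every other deletion rate, including complete removal.

Part 3 shows how to handle dependent edges. Deleting more of them changes the required flip rate from exponentially small in $L$ to polynomially small in $L$, for fixed $s$. At a fixed rate, exponential dependence on both parameters is necessary.

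**Proposition 2 (Uninformative Explanations with Small Flip Rate).** *For every $n\ge1$ there are binary classifiers and explanation functions as follows, with the bounds valid for all $\alpha$.*

1. *The input is uniform on the subsets of $3n$ edges, $\Psi$ has size $3n$, and $\kappa_\alpha(f,\Psi;f)\le(1-\alpha/4)^n$. Every predictor of $f(G)$ from $\Psi(G)$ errs with probability at least $\frac12-\frac32(\frac34)^n$.*
2. *The input has total correlation at most $2n\ln2$, the explanation is empty, $\kappa_\alpha(f,\Psi;f)\le(1-\alpha)^n$, and $\tau=1/2$.*

The constructions appear in Appendix B.1.

### 3.3 The Cost of an Audit

**Definition 4 (Deletion Audit).** A deletion audit draws independent examples $(G,\Psi(G),f(G))$. It may adaptively query $f$ at any graph in $[\Psi(G),G]$ for any drawn example. It must accept with probability at least $2/3$ if $\Psi$ is exactly sufficient, and reject with probability at least $2/3$ if $\tau(f,\Psi)\ge1/4$. Its cost is the worst-case total number of examples and queries.

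Let $Q(s,L)$ be the least cost of an audit that works for all edge sets, classifiers, explanation functions of size $s$, and distributions of dependence at most $L$. The audit knows $s$ and $L$ but not the distribution.

**Theorem 3 (Complexity of Deletion Audits).** *There are absolute constants $c,C,s_0>0$ such that, for all $s\ge s_0$ and $L\ge0$,*
$$(2+L/s)^{cs}\ \le\ Q(s,L)\ \le\ (2s+L)^{Cs}.$$
*In particular, $Q(s,L)=L^{\Theta(s)}$ when also $L\ge s^2$. The upper bound holds for all $s\geq1$. The lower bound holds already for distributions of total correlation at most $L$.*

The audit attaining the upper bound applies one random deletion to each example and rejects if any prediction changes. The proof is in Appendix B.2.

## 4 Related Work

**Evaluation of Explanations.** The guarantees of Zheng et al. (2024; 2025) assume a motif or influence-tier model and a specified family of explainers. Exact sufficiency is the property measured by the Extension Sufficiency Test of Azzolin et al. (2026), and is closely related to the stability of Xue et al. (2023). Jin et al. (2025) certify stability by sampling. Their guarantee bounds the fraction of violations under the sampled distribution, whereas Theorem 1 covers the whole interval after repair. Label encoding was studied by Jethani et al. (2021). Bhattacharjee and von Luxburg (2024) prove auditing lower bounds in a different model, for local surrogate classifiers. To our knowledge, Theorem 1 is the first reduction from exact to random-deletion sufficiency for arbitrary classifiers and explainers that is independent of the graph size.

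**Structure of Stable Classifiers.** Hatami (2012) describes Boolean functions of small total influence on product spaces. The note of Filmus and Minzer (2026) approximates such functions on the biased cube by decision lists of exponential width. Blanc et al. (2021) construct approximate certificates for classifiers of small certificate complexity. These results produce a new representation, while we validate the explanations that were supplied. Theorem 1 is closer in spirit to the removal lemma of Friedgut and Regev (2018).

**Tools.** Lemma 1 adapts Razborov's (1985) closure argument and Rossman's (2014) robust sunflowers. Lemma 2 combines first-match counting, as in Lovett et al. (2020), with the sprinkling argument of Bollobás and Thomason (1987). Lemma 3 is a form of the global hypercontractivity of Keevash et al. (2024), proved by their replacement method. Lemma 4 follows from Mossel et al. (2013). The repair rule is an instance of symmetric alternation (Russell and Sundaram, 1998).

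## 5 Conclusion

A sufficiently small flip rate certifies that the given explanations are exactly sufficient for a nearby classifier on most inputs. Explanation size and edge dependence determine how small it must be.

The results are theoretical and the constants are not optimized. For strongly constrained graphs, $L$ may grow with the graph size. We do not treat the necessity measure $Fid_+$, and we do not show that fidelity preserves the ranking of explainers. For independent edges, it remains open whether the logarithm of the optimal audit cost has order $s$, order $s\log s$, or an order in between.

## A Proofs

### A.1 Proof of Proposition 1

Let $\tilde f$ be an optimal repair for $f$. Using it as a repair for $f'$, and then exchanging the roles of $f$ and $f'$, proves Part 1. Since $\tilde f(\Psi(G))=\widehat Y$ with probability at least $1-\tau$, Fano's inequality gives Part 2. Taking $g=\tilde f$ gives Part 3. In Part 4, every repair fails when $\widehat Y$ differs from its value at $A$, and a constant classifier attains the bound. ∎

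### A.2 Auxiliary Results

Fix $g$, and for graphs $W,U$ define
$$\mathrm{err}^\gamma_y(W,U)=P\big(g(U\cup E_\gamma(W))\ne y\big).$$
This depends on $W$ only through $W\setminus U$. Conditioning on the retention of $T$, or on the deletion of $V\setminus W$, gives
$$\mathrm{err}^\gamma_y(W,U\cup T)\le\gamma^{-|T|}\,\mathrm{err}^\gamma_y(W,U)\qquad(T\subseteq W),\tag{1}$$
$$\mathrm{err}^\gamma_y(W,U)\le(1-\gamma)^{-|V|}\,\mathrm{err}^\gamma_y(W\cup V,U).\tag{2}$$
If $U\subseteq G$ and $\mathrm{err}^{\gamma\gamma'}_y(G,U)\le\theta/2$, then $W=E_\gamma(G)$ satisfies
$$P\big(U\subseteq W\text{ and }\mathrm{err}^{\gamma'}_y(W,U)\le\theta\big)\ge\gamma^{|U|}/2.\tag{3}$$
Indeed, the two events are independent, and Markov's inequality applies to the second.

**Planting.** If $B$ has a product law and $M$ is fixed, then $B\cup M$ has a product law. Moreover, $E_\gamma(B\cup M)$ has the law of $E_\gamma(B)\cup M'$ for an independent random $M'\subseteq M$. To see this, include each $e\in M$ in $M'$ independently with probability $1-(1-\gamma)/(1-\gamma p_e)$.

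**Repair Rule.** Let $\phi$ be a partial labeling of the graphs with at most $2s$ edges. Call $S\subseteq H$, with $|S|\le s$, a *$y$-winner in $H$* if
$$\phi(S\cup T)=y\quad\text{for all }T\subseteq H\text{ with }|T|\le s.$$
Two winners in $H$ have the same label, as their union shows. Let $\phi^*(H)$ be this label, or a default label if there is no winner. A winner $S$ in $G$ remains a winner in every $H\in[S,G]$. Hence
$$S\text{ is a }y\text{-winner in }G\quad\Longrightarrow\quad\phi^*\equiv y\text{ on }[S,G].\tag{4}$$

**Lemma 1 (Short Lists).** *Let $\rho\in(0,1)$, $r\ge1$, $0<\theta\le1/e$, and $K=\lceil4r\ln(1/\theta)/\rho\rceil$. For all $W$ and $y$, there is a family $\mathcal L_y(W)$ of at most $2K^r$ subsets of $W$, each of size at most $r$, such that:*

1. *Every $U\subseteq W$ with $|U|\le r$ and $\mathrm{err}^\rho_y(W,U)\le\theta$ contains a member.*
2. *Every member $R$ satisfies $\mathrm{err}^\rho_y(W,R)\le(2K)^r\theta$.*

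*Proof.* Put $\theta_j=(2K)^{r-j}\theta$. Call $R\subseteq W$ admissible if $|R|\le r$ and $\mathrm{err}^\rho_y(W,R)\le\theta_{|R|}$. Let $\mathcal L_y(W)$ consist of the inclusion-minimal admissible sets. Both listed properties hold, so it suffices to show that at most $K^j$ members have size $j$.

Suppose not. Choose an inclusion-maximal $R$ contained in more than $K^{j-|R|}$ members of size $j$. Then $\ell=j-|R|\ge1$. Select exactly $K^\ell$ of these members, and write them as disjoint unions $R\cup P_i$. By maximality, each nonempty $T$ lies in at most $K^{\ell-|T|}$ of the sets $P_i$.

The number of sets $P_i$ contained in $E_\rho(W)$ has mean $m=(K\rho)^\ell$. Summing over ordered pairs, including equal ones,
$$\overline\Delta=\sum_{P_i\cap P_{i'}\ne\emptyset}\rho^{|P_i\cup P_{i'}|}\le m\sum_{a=1}^{\ell}\binom\ell a(K\rho)^{\ell-a}\le\frac{2\ell m^2}{K\rho},$$
where we used $K\rho\ge\ell$. Janson's inequality (Janson et al., 2000, Theorem 2.14) bounds the probability that no $P_i$ is retained by $\exp(-m^2/(2\overline\Delta))\le\theta$. Consequently,
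$$\mathrm{err}^\rho_y(W,R)\le\theta+\sum_i\mathrm{err}^\rho_y(W,R\cup P_i)\le2K^\ell\theta_j\le\theta_{|R|}.$$
Thus $R$ is admissible, contradicting the minimality of $R\cup P_i$. ∎

**Lemma 2 (Selection).** *Let $W$ have a product law $\nu$, let $\mathcal B$ be a family of graphs, and let $\mathcal U$ be a family of graphs with at most $r$ edges. If $P(W\cup U\in\mathcal B)\le\delta$ for every $U\in\mathcal U$, then*
$$P(W\in\mathcal B\text{ and }W\text{ contains a member of }\mathcal U)\le2^r\sqrt\delta.$$

*Proof.* Order $\mathcal U$. Let $\mathcal D_U$ be the event that $W\cup U$ contains no member preceding $U$. This event is closed under edge deletion and depends only on $W\setminus U$.

Let $p_e$ be the edge probabilities of $\nu$, and let $\nu'$ have edge probabilities $p'_e=1-\sqrt{1-p_e}\ge p_e/2$. The union of two independent samples from $\nu'$ has law $\nu$, so $\nu(\mathcal D_U)\le\nu'(\mathcal D_U)^2$. Splitting according to the first member contained in $W$, the probability in question is at most
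$$\sum_U\Big(\prod_{e\in U}p_e\Big)\min\{\delta,\nu(\mathcal D_U)\}\le2^r\sqrt\delta\sum_U\Big(\prod_{e\in U}p'_e\Big)\nu'(\mathcal D_U).$$
The last sum is the $\nu'$-probability of containing a member of $\mathcal U$, so it is at most one. ∎

**Lemma 3 (Globally Rare Events).** *Let $G$ have a product law, let $\gamma\in(0,1)$, and put $W=E_\gamma(G)$. Suppose $h:2^{\mathcal E}\to\{0,1\}$ satisfies $\mathbb E\,h(W\cup V)\le\delta$ for all $V$ with $|V|\le k$. Define $\bar h(G)=\mathbb E[h(W)\mid G]$ and $A_\gamma=2^{11}/(1-\gamma)$.*

1. *We have $\mathbb E\,\bar h^2\le\big(\gamma^k+(A_\gamma^k\delta)^{1/3}\big)\,\mathbb E\,h(W)$.*
2. *If $q\ge4$ is even, $\gamma\le1/(4q^2)$, and $\delta\le\gamma^k$, then $\mathbb E\,\bar h^q\le\gamma^{kq/4}$.*

*Proof.* We first prove a moment inequality for an arbitrary product measure, omitting deterministic coordinates. Let $\sigma_e$ be the standard deviation of the indicator of $e$, and $\chi_e$ the standardized indicator. Subscripts that are sets denote products. For $u=\sum_A\hat u(A)\chi_A$ and even $q\ge4$, put
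$$w_V=\sum_{A\supseteq V}q^{2|A|}\hat u(A)^2.$$
We claim that
$$\mathbb E\,u^q\le\sum_V\sigma_V^{2-q}w_V^{q/2}\le\Big(\max_V\frac{w_V}{\sigma_V^2}\Big)^{q/2-1}\sum_A(2q^2)^{|A|}\hat u(A)^2.\tag{5}$$

For $j\ge2$ we have $\mathbb E|\chi_e|^j\le\sigma_e^{2-j}$. For real $a,b$ and $2\le j\le q$, the quantity $|a|^{q-j}|b|^j\sigma_e^{2-j}$ is at most the sum of its values at $j=2$ and $j=q$. Also $\sum_{j\ge2}\binom qjq^{-j}<1$. Therefore, with $\varepsilon_e$ a uniform sign,
$$\mathbb E\Big(a+\frac{b\chi_e}{q}\Big)^q\le a^q+a^{q-2}b^2+\sigma_e^{2-q}b^q\le\mathbb E\Big(a+\frac{b\varepsilon_e}{\sqrt{q-1}}\Big)^q+\sigma_e^{2-q}b^q.$$
Applying this to each coordinate in turn gives
$$\mathbb E\,u^q\le\sum_V\sigma_V^{2-q}\ \mathbb E\Big(\sum_{A\supseteq V}q^{|A|}\hat u(A)(q-1)^{-|A\setminus V|/2}\varepsilon_{A\setminus V}\Big)^q.$$
Bonami's (1970) inequality states that $\|\sum_Av_A(q-1)^{-|A|/2}\varepsilon_A\|_q^2\le\sum_Av_A^2$. This proves the first inequality in (5). The second follows by summing $w_V$ over $V$.

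Now expand $h$ under the law of $W$, and let
$$\partial_Vh(W)=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}h((W\setminus V)\cup V').$$
Put $d_V=\mathbb E(\partial_Vh)^2=\sigma_V^{-2}\sum_{A\supseteq V}\hat h(A)^2$. The graph $W\setminus V$ has the law of $W$ conditioned on missing $V$, an event of probability at least $(1-\gamma)^{|V|}$. Hence
$$d_V\le4^{|V|}\ \text{ for all }V,\qquad d_V\le\Big(\frac4{1-\gamma}\Big)^{|V|}\delta\ \text{ for }|V|\le k.\tag{6}$$
Write $\bar\sigma_e,\bar\chi_e$ for the quantities associated with $G$. Direct computation gives
$$\bar h=\sum_A\lambda_A\hat h(A)\bar\chi_A,\qquad\lambda_e=\frac{\gamma\bar\sigma_e}{\sigma_e},\qquad\lambda_e^2=\frac{\gamma(1-p_e)}{1-\gamma p_e}\le\gamma.\tag{7}$$
Here edges with $p_e=0$ are omitted, and terms containing an edge with $p_e=1$ vanish.

For Part 1, let $u$ be the part of $h$ of degree at most $k$, and let $w=\mathbb E\,u^2$. By (6) and (5) with $q=4$, we have $\mathbb E\,u^4\le A_\gamma^k\delta w$. Hölder's inequality gives $w=\mathbb E\,hu\le(\mathbb E\,h)^{3/4}\|u\|_4$, so $w\le(A_\gamma^k\delta)^{1/3}\mathbb E\,h$. Finally, (7) gives $\mathbb E\,\bar h^2\le w+\gamma^k\mathbb E\,h$.

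For Part 2, apply (5) to $u=\bar h$ under the law of $G$. Since $q^2\gamma\le1/4$, equations (6) and (7) give
$$\frac{w_V}{\bar\sigma_V^2}\le(q\gamma)^{2|V|}d_V\le(\gamma/4)^{|V|}d_V\le\gamma^k.$$
The last sum in (5) is at most $\mathbb E\,h\le1$. Thus $\mathbb E\,\bar h^q\le\gamma^{k(q/2-1)}\le\gamma^{kq/4}$. ∎

**Lemma 4 (Overlap after Deletion).** *Let $W$ have a product law $\nu$, and let $Z=E_\rho(W)$ with $\rho\in(0,1)$. For all families $\mathcal A,\mathcal A'$,*
$$\mathbb E\big[P(W\in\mathcal A\mid Z)\,P(W\in\mathcal A'\mid Z)\big]\ge\big(\nu(\mathcal A)\nu(\mathcal A')\big)^{1/(1-\sqrt\rho)}.$$

*Proof.* Let $N_\rho$ be the operator that keeps each coordinate with probability $\rho$ and otherwise resamples it. Mossel et al. (2013, Corollary 1.11) prove that $\|N_\rho v\|_b\ge\|v\|_a$ for positive $v$ whenever $b<a<1$ and $\rho\le(1-a)/(1-b)$. These conditions hold for $a=1-\sqrt\rho$ and $b=a/(a-1)$.

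Let $W'$ be a conditionally independent copy of $W$ given $Z$. The coordinate pairs of $(W,W')$ are independent. By the computation in (7), the nonconstant ones have correlations $\lambda_e^2\in[0,\rho]$. The transition operator $N$ from $W$ to $W'$ is therefore $N_\rho$ followed by further independent resampling. By Jensen's inequality, further resampling cannot decrease $\|\cdot\|_b$. The reverse Hölder inequality now gives
$$\mathbb E[v(W)v'(W')]\ge\|v\|_a\|Nv'\|_b\ge\|v\|_a\|v'\|_a.$$
Let $v,v'$ decrease to the two indicator functions. ∎

### A.3 Proof of Theorem 1

**Parameters.** Put $\rho=\sqrt\alpha$ and $r=2s$. For an integer $k\ge r$, set
$$\delta=\Big(\frac{\rho^3}{2A_\rho}\Big)^{2k},\qquad\xi=\tfrac13\,\delta^{2/(1-\sqrt\rho)},\qquad\theta=\xi(1-\rho)^{2k}\rho^k.$$
Take $K$ from Lemma 1. Since $\ln(1/\theta)=O_\alpha(k)$, we have $K=O_\alpha(rk)$. There are therefore constants $C_1,C_2$, depending only on $\alpha$, such that every integer $k\ge C_1s\ln(2s)$ satisfies $k\geq r$ and
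$$16(2K/\rho^2)^r\le\rho^{-k/2},\qquad\alpha^s\theta/2\ge e^{-C_2k}.\tag{8}$$
Choose $k=\lfloor\ln(1/\eta)/C_2\rfloor$. For sufficiently large $C$ and sufficiently small $c$, the assumption $\eta\le(2s)^{-Cs}$ ensures (8) and
$$\eta\le\alpha^s\theta/2,\qquad\rho^{k/2}\le\eta^c.\tag{9}$$

**Step 1: Certification.** Let $\nu$ be the law of $E_\rho(B)$ for $B\sim\mu$. Call a graph $U$ with $|U|\le r$ *$y$-certified* if the family
$$\mathcal A_{y,U}=\{W:\mathrm{err}^\rho_y(W,U)\le\xi\}$$
has $\nu$-measure at least $\delta$.

Suppose $U$ is certified for two labels $y\ne y'$. Take $W\sim\nu$ and $Z=E_\rho(W)$, and put $a_y(Z)=P(W\in\mathcal A_{y,U}\mid Z)$. Then
$$\mathbb E\big[a_y(Z)\,\mathbf 1\{g(U\cup Z)\ne y\}\big]\le\xi,$$
and likewise for $y'$. Every value of $g$ differs from $y$ or from $y'$. Hence $\mathbb E[a_ya_{y'}]\le2\xi$, whereas Lemma 4 gives $\mathbb E[a_ya_{y'}]\ge3\xi$. So certification defines a partial labeling $\phi$. Set $\tilde f=\phi^*$.

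Let $\mathcal X$ consist of the graphs $G$ for which there are a label $y$ and a set $U\subseteq G$ with
$$|U|\le r,\qquad\mathrm{err}^\alpha_y(G,U)\le\theta/2,\qquad U\text{ not }y\text{-certified}.$$
Suppose $G\notin\mathcal X$, and let $S,y$ satisfy the hypothesis of Part 2. For every $T\subseteq G$ with $|T|\le s$, equations (1) and (9) give $\mathrm{err}^\alpha_y(G,S\cup T)\le\theta/2$. Thus $S$ is a $y$-winner in $G$, and (4) proves Part 2. It remains to bound the probability of $\mathcal X$.

**Step 2: Uncertified sets give globally rare events.** For a label $y$ and a set $R$ with $|R|\le r$, let $\mathcal U_{y,R}$ consist of the sets $U\supseteq R$ with $|U|\le r$ that are not $y$-certified. Define
$$h_{y,R}(W)=\mathbf 1\{R\in\mathcal L_y(W)\text{ and }W\text{ contains a member of }\mathcal U_{y,R}\}.$$

For each $W$, at most one label has a nonempty list. Otherwise, by (1) and Lemma 1, the union of two list members would have error at most $(2K/\rho)^r\theta\le\xi<1/2$ for two different labels. Consequently,
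$$\sum_{y,R}h_{y,R}(W)\le2K^r\quad\text{for every }W.\tag{10}$$

Fix $U\in\mathcal U_{y,R}$ and $V$ with $|V|\le2k$. If $R\in\mathcal L_y(W\cup V\cup U)$, then (2), (1), Lemma 1 and (8) give
$$\mathrm{err}^\rho_y(W,U)\le(1-\rho)^{-2k}\,\mathrm{err}^\rho_y(W\cup V\cup U,U)\le(1-\rho)^{-2k}(2K/\rho)^r\theta\le\xi.$$
Since $U$ is not $y$-certified, this happens with $\nu$-probability less than $\delta$. Apply Lemma 2 to the product law of $W\cup V$, with $\mathcal B=\{H:R\in\mathcal L_y(H)\}$. We obtain
$$\mathbb E_{W\sim\nu}\,h_{y,R}(W\cup V)\le2^r\sqrt\delta\le(\rho^3/A_\rho)^k\qquad(|V|\le2k).\tag{11}$$

**Step 3: The exceptional set is small.** Fix $M$ with $|M|\le s$, and let $G=B\cup M$. By the planting observation and (11), each $h_{y,R}$ satisfies the hypothesis of Lemma 3 for this $G$, with $\gamma=\rho$ and bound $(\rho^3/A_\rho)^k$. Part 1 of that lemma and (10) yield
$$\mathbb E\sum_{y,R}\bar h_{y,R}(G)^2\le4K^r\rho^k.\tag{12}$$

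Suppose $G\in\mathcal X$, with witnesses $y$ and $U$. By (3), with probability at least $\rho^r/2$, the graph $W=E_\rho(G)$ contains $U$ and satisfies $\mathrm{err}^\rho_y(W,U)\le\theta$. On this event, Lemma 1 provides some $R\subseteq U$ with $h_{y,R}(W)=1$. Hence $\sum_{R\subseteq U}\bar h_{y,R}(G)\ge\rho^r/2$. By Cauchy–Schwarz,
$$\sum_{R\subseteq U}\bar h_{y,R}(G)^2\ge\frac{\rho^{2r}}{4\cdot2^r}.$$
Markov's inequality with (12), (8) and (9) gives
$$P(B\cup M\in\mathcal X)\le16(2K/\rho^2)^r\rho^k\le\rho^{k/2}\le\eta^c.\qquad∎$$

### A.4 Proof of Theorem 2

Take $B,M,\mu$ from Definition 1. Suppose a family $\mathcal F$ satisfies $P_{B'\sim\mu}(B'\cup M_0\in\mathcal F)\le e^{-t}$ for every $M_0$ with $|M_0|\le s$. Data processing applied to the indicator of $B\cup M\in\mathcal F$ gives
$$P(G\in\mathcal F)\le(L+\ln2)/t.\tag{13}$$

**Parts 1 and 2.** Let $c,C$ be as in Theorem 1, and put $\eta=\sqrt\kappa$. If $\eta>(2s)^{-Cs}$, both claims are trivial with $c_\alpha=c/2$ and $C_\alpha\ge2C$. Otherwise, apply Theorem 1. By Markov's inequality, $\mathrm{err}^\alpha_{f(G)}(G,\Psi(G))\le\eta$ except with probability $\sqrt\kappa$. Therefore
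$$\tau\le\sqrt\kappa+P(G\in\mathcal X).$$
When $L=0$, this is at most $2\kappa^{c/2}$, proving Part 1. In general, use (13) with $t=\frac c2\ln(1/\kappa)$, together with $\sqrt\kappa\le2/\ln(1/\kappa)$. This proves Part 2.

**Part 3.** Put $\gamma=2\alpha=1/(4q^2)$, $r=2s$, and $k=4r+4$. Note that $q\geq4$ is even and $k+s\le13s$. Let $c,C$ be the constants of Theorem 1 for retention probability $1/2$. Apply that theorem to $g$ and the product law of $E_\gamma(B')$, where $B'\sim\mu$, with size bound $13s$ and
$$\eta=\min\{(26s)^{-13Cs},\ \gamma^{k/c}\}.$$
Let $\tilde f$ and $\mathcal X$ be the result, and define
$$\mathcal F=\{G:P(E_\gamma(G)\in\mathcal X)\ge\gamma^r/2\}.$$

Fix $M_0$ with $|M_0|\le s$. By the planting observation, Lemma 3(2) applies to the graph $B'\cup M_0$ and to $h=\mathbf 1_{\mathcal X}$. Markov's inequality for the $q$-th moment gives
$$P(B'\cup M_0\in\mathcal F)\le\frac{\gamma^{(r+1)q}}{(\gamma^r/2)^q}=(2\gamma)^q\le e^{-q}.$$
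By (13), $P(G\in\mathcal F)\le\epsilon/2$.

Since $q\le4(2s+L)/\epsilon$, a sufficiently large absolute constant $C_0$ ensures $\kappa\le\epsilon\alpha^s\eta/4$. Write $S=\Psi(G)$ and $y=f(G)$. With probability at least $1-\epsilon$, we then have both $G\notin\mathcal F$ and $\mathrm{err}^\alpha_y(G,S)\le\alpha^s\eta/2$.

Fix such a $G$, let $T\subseteq G$ have at most $s$ edges, and put $U=S\cup T$. By (1) and (3), with probability at least $\gamma^r/2$, the graph $W=E_\gamma(G)$ contains $U$ and satisfies $\mathrm{err}^{1/2}_y(W,U)\le\eta$. Because $G\notin\mathcal F$, some such $W$ lies outside $\mathcal X$. Theorem 1 gives $\tilde f(U)=y$.

Thus $S$ is a $y$-winner in $G$ for the labeling $\phi=\tilde f$. By (4), the repair $\phi^*$ shows that $\tau\le\epsilon$. ∎

## B Examples and Analysis

### B.1 Proof of Proposition 2

**A Ring of Triples.** Partition $3n$ edges into triples indexed by $t\in\mathbb Z_n$, and identify each triple with $\mathbb Z_3$. Write $G_t$ for the part of $G$ in triple $t$. For $X\subseteq\mathbb Z_3$, define
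$$\psi_0(X)=\{i+1\},\quad\psi_1(X)=\{i\}\qquad\text{if }X=\{i,i+1\},$$
and $\psi_0(X)=\psi_1(X)=X$ if $|X|\ne2$. A *solution* for $G$ is a vector $z\in\{0,1\}^{\mathbb Z_n}$ satisfying
$$z_{t+1}=z_t\oplus\mathbf 1\{\psi_{z_t}(G_t)=\{0\}\}\quad\text{for all }t.$$

If $G_t=\{0,1\}$, this equation forces $z_{t+1}=0$. If $G_t=\{0,2\}$, it forces $z_{t+1}=1$. Call such a triple a *reset*. A graph with a reset has exactly one solution, and every graph has at most two.

For a graph with a reset and solution $z$, define
$$f(G)=z_0,\qquad\Psi(G)=\bigcup_t\psi_{z_t}(G_t).$$
For other graphs, set $f(G)=0$ and $\Psi(G)=G$.

**The flip rate is small.** Let $G$ have a reset and let $H\in[\Psi(G),G]$. Then $\psi_{z_t}(H_t)=\psi_{z_t}(G_t)$ for all $t$, so $z$ is also a solution for $H$. The prediction can therefore change only if every reset is destroyed. Each reset has exactly one non-explanation edge. Under the uniform distribution, triples are resets independently with probability $1/4$. Hence $\kappa_\alpha(f,\Psi;f)\le(1-\alpha/4)^n$.

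**The explanation is uninformative.** Given a graph $G$ with a solution $z$, form $G'$ by rotating each two-edge triple by $+1$ if $z_t=0$, and by $-1$ if $z_t=1$. Then
$$\psi_{1-z_t}(G'_t)=\psi_{z_t}(G_t),$$
so $1-z$ is a solution for $G'$. The map $(G,z)\mapsto(G',1-z)$ is an involution.

Graphs without a reset have probability $(3/4)^n$ and at most two solutions each. Thus all but a $3(3/4)^n$ fraction of graphs are matched in pairs with equal explanations and opposite predictions. Every predictor based on the explanation errs on one graph in each pair. This proves Part 1.

For Part 2, let $G$ be uniform on two disjoint sets $B_0,B_1$ of $n$ edges. Its divergence from the uniform product measure is at most $2n\ln2$. Let $f(H)=1$ exactly when $H$ meets $B_1$, and let $\Psi$ be empty. A flip requires deleting all $n$ edges, and Proposition 1(4) gives $\tau=1/2$. ∎

### B.2 Proof of Theorem 3

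**Upper Bound.** Use the retention probability of Theorem 2(3) with $\epsilon=1/5$. If $\tau\ge1/4$, the flip rate exceeds $\kappa_0=(5(2s+L))^{-C_0s}$. Testing $\lceil2/\kappa_0\rceil$ independent examples finds a flip with probability at least $1-e^{-2}$. An exactly sufficient explanation never produces a flip.

**A Hiding Argument.** Consider a binary instance $(P_0,f_0,\Psi_0)$ on an edge set $\mathcal E_0$, with defect at least $1/4$. Let $\omega(G)$ be the maximum over $j$ of the fraction of $j$-element sets $J\subseteq G\setminus\Psi_0(G)$ for which
$$f_0(\Psi_0(G)\cup J)\ne f_0(G).$$
Suppose $\mathbb E\,\omega(G)\le\omega_0$. Let the *key* $D$ be a random subset of a separate set of edges, such that two independent keys coincide with probability at most $\omega_0$.

For each possible key $d$, independently choose a uniform permutation $\pi_d$ of $\mathcal E_0$ and a uniform bit $b_d$. An input is $D\cup\pi_D(G)$, where $G\sim P_0$ is independent of $D$. Its explanation is $D\cup\pi_D(\Psi_0(G))$. Consider the two classifiers
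$$f_{\rm yes}(d\cup H)=b_d,\qquad f_{\rm no}(d\cup H)=b_d\oplus f_0(\pi_d^{-1}H)\qquad(H\subseteq\mathcal E_0).$$
The explanation is exactly sufficient for $f_{\rm yes}$. For $f_{\rm no}$ it has defect at least $1/4$, since this holds conditionally on each key.

Take an audit of cost $N$, fix its internal randomness, and draw $N$ examples in advance from base graphs $G_1,\dots,G_N$. The keys are distinct except with probability $N^2\omega_0/2$. Given distinct keys, the labels under either classifier are independent uniform bits, independent also of the base graphs and permutations. We may therefore couple the two experiments so that their examples, base graphs and permutations agree.

Under $f_{\rm yes}$, every answer repeats the label of its example, so the sequence of queries is a function of the examples. Condition on the examples and base graphs. Each permutation restricts to a uniform bijection from the base graph's non-explanation edges to the observed ones. Each query in the sequence thus corresponds to a uniform set $J$ of some fixed size. Its answer differs under $f_{\rm no}$ with probability at most $\sum_i\omega(G_i)$.

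The two runs consequently differ with probability at most $\frac32N^2\omega_0$. Correctness requires this to be at least $1/3$, so
$$N\ge\tfrac13\,\omega_0^{-1/2}.\tag{14}$$

**Independent Edges.** Let $n=\lfloor s/6\rfloor$. Add two blocks $A_0,A_1$, each of $n$ edges, to the ring, and let $P_0$ be uniform.

On a graph with a reset, $f_0$ returns the ring label $y$, and $\Psi_0$ returns the ring explanation together with $G\cap A_y$. On a graph $H$ without a reset, let $\Psi_0(H)=H$, and let $f_0(H)$ be the index of the block containing more edges of $H$, with ties going to $0$.

Extend the matching of Appendix B.1 by leaving the blocks unchanged. For a matched pair, $G\cap G'$ lies in both intervals, and the labels differ. Every repair fails on one of the two graphs. The defect is therefore at least $\frac12(1-3(3/4)^n)\ge1/4$ for $n\ge7$.

By Hoeffding's inequality, except with probability $3e^{-n/200}$, the graph has at least $n/5$ resets and at least $n/3$ edges in each block. For such a graph, a set $J$ that changes the prediction must satisfy two conditions:

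- It omits the non-explanation edge of every reset. These are at least $n/5$ of the at most $2n$ non-explanation edges.
- It contains at least $n/3$ edges of $A_{1-y}$.

Hence $\omega(G)\le(9/10)^{n/3}$, and we may take $\omega_0=4e^{-n/200}$. Let the key be a uniform subset of $n$ further edges. The resulting input has independent edges, and explanations have size at most $6n\le s$. By (14), $Q(s,L)\ge e^{n/400}/6$ for every $L$. This proves the lower bound for large $s$ when $L\le100s$.

**Dependent Edges.** Let $L>100s$, $t=s-1$, and $m=\lfloor L/2\rfloor$. Choose $m$-edge graphs $B_0,B_1$ whose intersection is the disjoint union of two $t$-edge sets $S_0,S_1$. Let $\mathcal E_0=B_0\cup B_1$, let $P_0$ be uniform on the two graphs, and set $\Psi_0(B_i)=S_i$.

The two intervals meet only at $S_0\cup S_1$. Let $f_0=i$ on $[S_i,B_i]$, except that this common graph receives label $0$. The defect is $1/2$. Only one graph can cause a flip, so we may take
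$$\omega_0=\binom{m-t}{t}^{-1}\le\Big(\frac{3s}{L}\Big)^{s-1}.$$

Let the key be one edge chosen uniformly from $\lceil1/\omega_0\rceil$ further edges. Its total correlation is at most one. Comparing with the uniform product measure on $\mathcal E_0$, the whole input has total correlation at most $1+2m\ln2\le L$. Explanations have size $s$. By (14),
$$Q(s,L)\ge\tfrac13\Big(\frac{L}{3s}\Big)^{(s-1)/2},$$
which proves the lower bound in the remaining range. ∎
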